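# The Price of Positive Semidefiniteness in Kernelized Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelized metric learning fits a positive semidefinite operator on an RKHS to triplet comparisons. Tatli, Chen, Mason, Nowak and Vinayak bound the excess risk of this method in terms of a Schatten norm of the operator. We determine how large that norm, and the sample, must be before the risk itself is small. Let items be uniform on $[0,1]^d$, and let triplets be answered without noise by the $\ell_q$ distance. For $1\le q\le2$, polynomially many triplets suffice. For every $2<q<\infty$, hinge or logistic risk $\varepsilon$ requires rank, norm and sample size $d^{\Omega(\log(1/\varepsilon))}$. This holds for every kernel, even one chosen with knowledge of the true distance, and the Laplacian kernel attains it up to the constant in the exponent. If the semidefinite constraint is deleted, the same convex program needs only polynomially many triplets. The dichotomy extends to all Lipschitz additive difference models on items with i.i.d. bounded coordinates.

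## 1 Introduction

Similarity between objects is often measured by asking whether item $h$ is closer to item $i$ or to item $j$. The answers are usually summarized by an embedding into a Hilbert space. In kernelized metric learning the embedding is $x\mapsto L\phi(x)$, where $\phi$ is the feature map of a reproducing kernel Hilbert space (RKHS) and the operator $L$ is learned.

Tatli et al. [1] analyze empirical risk minimization for this problem. Suppose that $\|\phi(x)\|\le B$ and that the Hilbert–Schmidt norm of $L^\dagger L$ is constrained to be at most $\lambda$. For a 1-Lipschitz loss, they show that the operator $\widehat L_0$ learned from a set $\mathcal S$ of triplets satisfies

$$R(\widehat L_0)\le R(L^*)+CB^2\lambda\sqrt{\frac{\log(2/\delta)}{|\mathcal S|}}\tag{1}$$

with probability at least $1-\delta$. Here $L^*$ is the best feasible operator.

This certifies accurate prediction only when $R(L^*)$ is small, and a rich kernel is meant to make it small. Since triplets record only the order of distances, one may hope that any simple distance can be imitated by a kernelized metric of moderate norm. We show that this fails already for the $\ell_4$ distance on the cube.

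**Our Contributions:**

- For additive distances that are not of negative type, every kernelized metric with risk $\varepsilon$ has rank and norm $d^{\Omega(\log(1/\varepsilon))}$. The estimator of [1] therefore needs that many triplets, whatever the kernel and regularizer (Theorem 1).
- With the Laplacian kernel, (1) yields a matching sample size $d^{O(\log(1/\varepsilon))}$. A better kernel or a sharper analysis can improve only the constant in the exponent (Theorem 2).
- The sample size is polynomial if the distance is of negative type, or if the semidefinite constraint is removed (Theorem 3).
- For polynomial and wide Gaussian kernels, we also bound the misclassification probability from below, for any training loss (Theorem 4).

### 1.1 Related Works

The sample complexity lower bounds for linear metrics [2, 3] are polynomial in the dimension. Those for embeddings of a finite set [4, 5] are polynomial in the number of items. They measure the difficulty of identifying an unknown target, whereas our target is fixed and known.

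Lower bounds on the dimension of order-preserving embeddings go back to work on sphericity [6, 7], where complete bipartite patterns are a classical obstruction. Recent work allows relaxed or violated comparisons [8, 9]. These results concern specially constructed or random finite instances. We treat standard distances under product distributions and find the tradeoff between dimension and risk.

Schoenberg [10] characterized Hilbert distances by negative type. For the failure of positive definiteness for functions of the $\ell_q$ norm, see [11]. Okuno et al. [12] show that inner products of learned features cannot approximate the *values* of certain similarities, and they suggest an indefinite model. Triplets allow any increasing transformation of the distance, and a small risk allows errors on rare pairs. By Theorem 2 this freedom removes the qualitative obstruction, so the question is its cost.

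Known lower bounds for kernel methods use a restricted family of kernels [13] or many nearly orthogonal targets [14]. Neither argument applies to a kernel tailored to a single target. We know of no earlier superpolynomial lower bound for triplet learning under a product distribution that holds for all kernels.

Our proofs borrow Gowers' convolution estimate for quasirandom groups [15]. They also use extrapolation of a noise operator, which is familiar from analysis on the Hamming cube [16]. The Gaussian case of Theorem 4 follows the principle of [13] that $d^r$ kernel sections behave like polynomials of degree $O(r)$.

## 2 Problem Setting

**Items and answers.** Fix a probability measure $\nu$ on $[0,1]$. The items of a triplet $t=(x_h,x_i,x_j)$ are drawn independently from $\nu^{\otimes d}$. Fix a Lipschitz function $\psi:[0,1]\to[0,\infty)$ with $\psi(0)=0$, and put

$$g(s,s')=\psi(|s-s'|),\qquad \rho(x,x')=\sum_{a=1}^d g(x_a,x'_a).$$

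This is an additive difference model in the sense of Tversky and Krantz [17]. We assume that $g$ does not vanish identically on the support of $\nu$. The answer to a triplet is

$$y_t=\operatorname{sign}\big(\rho(x_h,x_i)-\rho(x_h,x_j)\big).$$

Ties may be answered by any rule.

We say that $g$ has **negative type** if $\sum_{a,b}c_ac_b\,g(s_a,s_b)\le0$ for all $s_a\in\operatorname{supp}\nu$ and all real $c_a$ with $\sum_a c_a=0$. There are two main examples.

- *Minkowski distances*, $\psi(s)=s^q$. For $1\le q\le2$, $g$ has negative type [10]. For $q>2$ it does not, provided that the support has at least three points, because $\sqrt g$ then violates the triangle inequality.
- *Geodesic distance on the flat torus*, $\psi(s)=\min(s,1-s)^2$ with $\nu$ uniform. Alternating signs at $0,\frac14,\frac12,\frac34$ show that $g$ does not have negative type.

**Metrics and risks.** Kernels are bounded and measurable, with a separable RKHS $\mathcal H$. For a self-adjoint operator $M$ on $\mathcal H$, let

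$$D(x,x')=\langle\phi(x)-\phi(x'),M(\phi(x)-\phi(x'))\rangle,\qquad \Delta_t=D(x_h,x_i)-D(x_h,x_j).$$

Kernelized metrics are the case $M=L^\dagger L$. Then $D(x,x')=\|f(x)-f(x')\|^2$ for the embedding $f=L\phi$. The risk and the misclassification probability are

$$R=\mathbb E\,\ell(y_t\Delta_t),\qquad \operatorname{err}=\Pr(y_t\Delta_t\le0).$$

The loss $\ell$ is the hinge or logistic loss. Both are nonincreasing and 1-Lipschitz, and both satisfy $\frac12(1-z)_+\le\ell(z)\le e^{-z}$.

Let $\mathcal P$ be the projection onto the span of the $3|\mathcal S|$ observed features, and let $\widehat R_{\mathcal S}$ be the empirical risk. For $p\in\{1,2\}$, the method of [1] solves

$$\min_M\ \widehat R_{\mathcal S}(M)\quad\text{s.t.}\quad M\succeq0,\quad\|M\|_{S_p}\le\lambda,\quad M=\mathcal PM\mathcal P,\tag{P}$$

and factors the solution as $\widehat L_0^\dagger\widehat L_0$. The last constraint does not change the optimal value.

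The map $M\mapsto\Delta_t$ is linear, with norm at most $8B^2$ on Hilbert–Schmidt operators. Hence (1) is also an instance of the Rademacher bound for linear predictors [18]. In particular, it holds for both values of $p$, with or without the constraint $M\succeq0$.

**Conventions.** Positive constants $c,C,\varepsilon_0$ depend only on $\nu$ and $\psi$, and $c,C$ may change between occurrences. Throughout,

$$d^{-1/3}\le\varepsilon\le\varepsilon_0,$$

so that $d$ is large.

We ask three questions:

1. How many triplets does (P) need to reach risk $\varepsilon$ with the best possible kernel?
2. Which constraint in (P) is responsible for this cost?
3. Does the cost also appear in the misclassification probability?

Section 3 answers the first, and Section 4 addresses the other two.

## 3 Limits of Kernelized Metric Learning

### 3.1 A Lower Bound for Every Kernel

Let $\nu_x$ be the empirical distribution of the coordinates of $x$, and write $\mathsf W_1,\mathsf W_2$ for Wasserstein distances. Define the set of typical items by

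$$\mathcal T=\{x:\mathsf W_1(\nu_x,\nu)\le d^{-1/2}\}.$$

Since $\mathsf W_1$ is the $L^1$ distance between distribution functions, $\mathbb E\,\mathsf W_1(\nu_x,\nu)\le1/(2\sqrt d)$. Hence $\mathcal T$ has probability at least $1/2$.

Let $\mu$ be $\nu^{\otimes d}$ conditioned on $\mathcal T$. For a bounded embedding $f$ and independent items from $\mu$, put

$$A=\mathbb E_\mu|\Delta_t|,\qquad W=\mathbb E_\mu(-y_t\Delta_t)_+,\qquad V=\mathbb E_\mu D(x,x').$$

Thus $A$ is the average size of a margin, $W$ is the part of it with the wrong sign, and $V$ is the average squared distance. Our main inequality says that if $W$ is a small fraction of $A$, then the margins are tiny compared with the distances.

**Proposition 1.** *Suppose that $g$ does not have negative type. For large $d$, every integer $1\le r\le c\log d$ and every bounded embedding into a Hilbert space,*

$$A\le e^{Cr}W+d^{-r/4}V.$$

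In low dimension, the distances cannot all be nearly equal.

**Lemma 1.** *If $f$ takes values in a space of dimension $m$, then $\mathbb ED\le(m+1)(m+2)\,\mathbb E|\Delta_t|$ for i.i.d. items from any distribution.*

Together these give the lower bound.

**Theorem 1.** *Suppose that $g$ does not have negative type. For every kernel with $\|\phi(x)\|\le B$ and every bounded $L$ with $R(L)\le\varepsilon$,*

$$\operatorname{rank}(L)\ge d^{\,c\log(1/\varepsilon)}\qquad\text{and}\qquad B^2\|L^\dagger L\|_{S_\infty}\ge d^{\,c\log(1/\varepsilon)}.$$

*In particular, $R(\widehat L_0)>\varepsilon$ for every $\lambda$ and every sample with $3|\mathcal S|<d^{\,c\log(1/\varepsilon)}$.*

For example, with $d^{100}$ noiseless $\ell_4$ triplets, the risk stays above a positive constant as $d\to\infty$. The statement is deterministic, so the kernel may depend on the data. Every Schatten norm dominates the operator norm, so the norm bound applies to all of them.

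The rank bound needs no constraint on the norm. It therefore also bounds the number of Nyström landmarks, and the output width of any bounded Siamese network that reaches triplet risk $\varepsilon$.

To see where the exponent comes from, note that failure of negative type gives a statistic $U(x,x')$ that is positively correlated with $\rho$. Every squared Hilbert distance has nonpositive correlation with $U$. An embedding that follows the order of $\rho$ on most pairs must therefore compensate with very large deviations on a rare set of pairs. Concentrating on a tail event of probability $e^{-r}$ requires degree $\Omega(r)$, and that degree requires dimension $d^{\Omega(r)}$.

### 3.2 A Matching Upper Bound

This compensation can be carried out with a standard kernel.

**Theorem 2.** *Let $k(x,x')=\exp(-\|x-x'\|_1/d)$. There is an operator $L$ with*

$$R(L)\le\varepsilon/2,\qquad \operatorname{rank}(L)\le d^{\,C\log(1/\varepsilon)},\qquad\|L^\dagger L\|_{S_1}\le d^{\,C\log(1/\varepsilon)}.$$

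*Consequently, (P) with $\lambda=d^{\,C\log(1/\varepsilon)}$ has risk at most $\varepsilon$ with probability at least $1-\delta$ once $|\mathcal S|\ge d^{\,3C\log(1/\varepsilon)}\log(2/\delta)$.*

When $g$ does not have negative type, the optimal rank, norm and sample size are therefore all $d^{\Theta(\log(1/\varepsilon))}$.

## 4 Practical Implications

### 4.1 Removing the Semidefinite Constraint

Let (P′) be (P) with the constraint $M\succeq0$ deleted. It is still a finite-dimensional convex program, and its solution predicts answers by the sign of $\Delta_t$.

**Theorem 3.** *Use the kernel of Theorem 2, with $\lambda=d^{\,C}$ and $|\mathcal S|\ge d^{\,3C}\log(2/\delta)$. With probability at least $1-\delta$, the solution of (P′) has risk at most $\varepsilon$. If $g$ has negative type, the same holds for (P).*

At $\varepsilon=d^{-1/3}$, the single constraint $M\succeq0$ thus raises the sample size for $\ell_4$ triplets from $d^{O(1)}$ to $d^{\Theta(\log d)}$.

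### 4.2 Misclassification with Polynomial and Gaussian Kernels

**Theorem 4.** *Suppose that $\nu$ is uniform and $g$ does not have negative type. Let $d$ be large, and let $1\le r\le c\log d$ be an integer.*

*(a) For a polynomial kernel of degree $r$, every $L$ has $\operatorname{err}\ge(Cr)^{-Cr}$.*

*(b) Let $k(x,x')=\exp(-\|x-x'\|_2^2/(2\sigma^2))$ with a given $\sigma^2\ge d/10$, and let $3|\mathcal S|\le d^r$. With probability at least $1-1/d$, every $L$ with $L=L\mathcal P$ has $\operatorname{err}\ge(Cr)^{-Cr}$.*

By part (b), misclassification probability $\varepsilon$ requires $d^{\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$ triplets, whatever loss is minimized.

In contrast with part (a), an indefinite operator for the inhomogeneous cubic kernel reproduces $\ell_4$ answers exactly, because

$$(s-s')^4=4(s-s')(s^3-s'^3)-3(s^2-s'^2)^2.$$

## 5 Conclusions and Future Work

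For additive difference models, negative type decides whether kernelized metric learning needs polynomially many triplets or $d^{\Theta(\log(1/\varepsilon))}$. In the second case, the guarantee of [1] is optimal over all kernels up to the constant in the exponent, and indefinite operators avoid the cost. We have not determined that constant, the behavior for $\varepsilon$ superpolynomially small in $d$, or whether Theorem 4(b) extends to narrow bandwidths.

## References

[1] G. Tatli, Y. Chen, B. Mason, R. Nowak, R. K. Vinayak. Metric learning in an RKHS. arXiv:2508.04476, 2025.

[2] L. Jain, B. Mason, R. Nowak. Learning low-dimensional metrics. NeurIPS, 2017.

[3] N. Verma, K. Branson. Sample complexity of learning Mahalanobis distance metrics. NeurIPS, 2015.

[4] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, G. Yaroslavtsev. Optimal sample complexity of contrastive learning. ICLR, 2024.

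[5] D. Arvanitakis, V. Chatziafratis, Y. Luo, K. Makarychev. Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834, 2026.

[6] H. Maehara. Space graphs and sphericity. Discrete Appl. Math., 1984.

[7] Y. Bilu, N. Linial. Monotone maps, sphericity and bounded second eigenvalue. J. Combin. Theory B, 2005.

[8] V. Chatziafratis, P. Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-k nearest neighbors. arXiv:2312.13490, 2023.

[9] D. Arvanitakis, V. Chatziafratis, Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.

[10] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. AMS, 1938.

[11] A. Koldobsky. *Fourier Analysis in Convex Geometry*. AMS, 2005.

[12] A. Okuno, G. Kim, H. Shimodaira. Graph embedding with shifted inner product similarity and its improved approximation capability. AISTATS, 2019.

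[13] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[14] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.

[15] W. T. Gowers. Quasirandom groups. Combin. Probab. Comput., 2008.

[16] A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. Probab. Theory Related Fields, 2020.

[17] A. Tversky, D. H. Krantz. The dimensional representation and the metric structure of similarity data. J. Math. Psych., 1970.

[18] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR, 2002.

[19] W. Hoeffding. A combinatorial central limit theorem. Ann. Math. Statist., 1951.

[20] A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. Probab. Theory Related Fields, 2018.

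[21] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

## A Proofs

We write

$$G(x,x')=d^{-1/2}\big(\rho(x,x')-d\,\mathbb Eg\big),$$

where $\mathbb Eg$ is the mean under $\nu\otimes\nu$.

If $g$ does not have negative type, fix a Lipschitz function $u$ on $[0,1]$ with

$$\mathbb E_\nu u=0,\qquad\kappa:=\mathbb E\,g(s,s')u(s)u(s')>0.$$

To obtain $u$, take a violating combination of point masses and replace each point mass by a narrow Lipschitz probability density with respect to $\nu$.

### A.1 Proof of Lemma 1

Draw $m+2$ items, with images $f_a$ and squared distances $D_{ab}$. There is a unit vector $(c_a)$ with $\sum c_a=0$ and $\sum c_af_a=0$. Then $\sum_{a\ne b}c_ac_bD_{ab}=0$ and $\sum_{a\ne b}c_ac_b=-1$. Hence

$$\mathbb ED=\sum_{a\ne b}c_ac_b(D_{ab}-\mathbb ED)\le\tfrac12\sum_{a\ne b}|D_{ab}-\mathbb ED|.$$

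Resampling the two arguments of $D$ one at a time gives $\mathbb E|D-\mathbb ED|\le2\,\mathbb E|\Delta_t|$. Taking expectations in the display proves the lemma. ∎

### A.2 Three Lemmas on Permutations

Let $\Gamma$ be the alternating group on $[d]$, with the uniform measure, and write $x^\pi=(x_{\pi(1)},\dots,x_{\pi(d)})$. Put

$$m=\lfloor d/(r+1)\rfloor\ge6,\qquad N=(m-1)^{r+1}.$$

Call a function on $\Gamma$ **low** if it is a linear combination of matrix coefficients of irreducible representations of dimension less than $N$. Constants are low. Every real function has an orthogonal decomposition $p=p^{\rm lo}+p^{\rm hi}$ into real functions, where $p^{\rm lo}$ is its projection onto the low functions.

For an embedding $f$, define the averages over $\sigma\in\Gamma$

$$\overline D(x,x')=\mathbb E_\sigma D(x^\sigma,x'^\sigma),\qquad n(x)=\mathbb E_\sigma\|f(x^\sigma)\|^2.$$

**Lemma 2.** *The function $p(\pi)=\overline D(x,x'^\pi)$ satisfies $\|p^{\rm hi}\|_2\le2\sqrt{n(x)n(x')/N}$.*

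*Proof.* We have

$$p(\pi)=n(x)+n(x')-2\,\mathbb E_\sigma\langle f(x^\sigma),f(x'^{\pi\sigma})\rangle.$$

For scalar functions $F,F'$ on $\Gamma$, the function $\pi\mapsto\mathbb E_\sigma F(\sigma)F'(\pi\sigma)$ has Fourier coefficient $\widehat{F'}(\Pi)\widehat F(\Pi)^*$ at the representation $\Pi$. By Plancherel's identity, the squared norm of its high part is at most

$$\sum_{\dim\Pi\ge N}\dim\Pi\,\|\widehat F(\Pi)\|_{S_2}^2\|\widehat{F'}(\Pi)\|_{S_2}^2\le\frac{\|F\|_2^2\|F'\|_2^2}{N}.$$

Apply this to each coordinate of $f$, add the norms, and use the Cauchy–Schwarz inequality. ∎

For a $d\times d$ matrix $e$, define the centered statistic

$$Z_e(\pi)=d^{-1/2}\Big(\sum_a e_{a,\pi(a)}-\frac1d\sum_{a,b}e_{ab}\Big).$$

The next lemma shows that a low function cannot place much of its mass in the tails of $Z_e$.

**Lemma 3.** *If $p$ is low, then $\mathbb E\big[|p|\exp(cZ_e^2)\big]\le C^r\,\mathbb E|p|$. The constants depend only on a bound for $\max|e_{ab}|$.*

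*Proof.* Let $\gamma_0,\dots,\gamma_r$ be disjoint 3-cycles, and let $\dim\Pi<N$. We claim that

$$\prod_{l=0}^r\big(\Pi(\gamma_l)-I\big)=0.\tag{2}$$

Place the cycles in disjoint blocks of size $m$, and restrict $\Pi$ to the product of the alternating groups of these blocks. Each irreducible constituent is a tensor product of $r+1$ irreducible representations. If (2) fails on a constituent, then all its factors are nontrivial. It is classical that a nontrivial irreducible representation of the alternating group on $m\ge6$ letters has dimension at least $m-1$. The constituent would then have dimension at least $N$, a contradiction.

Now order $[d]$ uniformly at random and cut off $\lfloor d/3\rfloor$ consecutive triples. Keep the 3-cycle on each triple independently with probability $\theta$, and let $\gamma$ be the product of the kept cycles. Define $T_\theta p(\pi)=\mathbb E\,p(\pi\gamma)$. This operator preserves positivity. It is self-adjoint because $\gamma$ and $\gamma^{-1}$ have the same law.

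Given the ordering, the mean of $\Pi(\gamma)$ is a product of factors $I+\theta(\Pi(\gamma_l)-I)$. By (2), $T_\theta p$ is therefore a polynomial in $\theta$ of degree at most $r$. Lagrange interpolation at $\theta_l=\frac12+\frac l{2r}$ gives

$$p=T_0p=\sum_{l=0}^rc_lT_{\theta_l}p,\qquad\sum_l|c_l|\le\sum_l\frac{(2r)^r}{l!\,(r-l)!}\le11^r.\tag{3}$$

Each index is moved by $\gamma$ with probability $\theta'=3\theta\lfloor d/3\rfloor/d$, and then goes to a uniformly chosen other index. Hence

$$T_\theta Z_e=\Big(1-\frac{\theta'd}{d-1}\Big)Z_e.$$

For $\theta\in[\frac12,1]$ and large $d$, the factor has absolute value at most $0.6$.

Changing one coin, or transposing two entries of the ordering, changes $Z_e(\pi\gamma)$ by $O(d^{-1/2})$. Put $\xi=Z_e(\pi\gamma)-T_\theta Z_e(\pi)$. The Azuma–Hoeffding inequality gives $\mathbb E\exp(2c\xi^2)\le2$ for a small $c$, uniformly in $\pi$. Since $Z_e(\pi\gamma)^2\le\frac34Z_e(\pi)^2+2\xi^2$, we obtain

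$$T_\theta\exp(cZ_e^2)\le2\exp(\tfrac34cZ_e^2).$$

Let $X=\mathbb E[|p|\exp(cZ_e^2)]$. By (3), self-adjointness and Hölder's inequality,

$$X\le2\cdot11^r\,\mathbb E\big[|p|\exp(\tfrac34cZ_e^2)\big]\le2\cdot11^rX^{3/4}(\mathbb E|p|)^{1/4}.$$

Rearranging proves the lemma. ∎

Let $\bar u(x)=\frac1d\sum_au(x_a)$, and define

$$U(x,x')=d^{-1/2}\sum_a\big(u(x_a)-\bar u(x)\big)\big(u(x'_a)-\bar u(x')\big).$$

Then $U(x,x'^\pi)=Z_e(\pi)$ for $e_{ab}=u(x_a)u(x'_b)$. Likewise $G(x,x'^\pi)=G_0+Z_e(\pi)$ for $e_{ab}=g(x_a,x'_b)$, where

$$G_0=\sqrt d\,\Big(\iint g\,d\nu_x\,d\nu_{x'}-\mathbb Eg\Big).$$

For $x,x'\in\mathcal T$ we have $|G_0|\le C$, because $g$ is Lipschitz.

**Lemma 4.** *There is a fixed centered Gaussian pair $(Z_1,Z_2)$ with $\mathbb EZ_1Z_2=\kappa$ that has the following property. For all $x,x'\in\mathcal T$ and uniform $\pi\in\Gamma$, the law of $(G-G_0,U)$ at $(x,x'^\pi)$ is within $\mathsf W_2$ distance $Cd^{-1/4}$ of the law of $(Z_1,Z_2)$.*

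*Proof.* Composing odd permutations with a fixed transposition changes both statistics by $O(d^{-1/2})$. We may therefore let $\pi$ be uniform on the full symmetric group, and then assume that $x$ and $x'$ are sorted.

Let $z,z'$ be sorted independent samples from $\nu^{\otimes d}$. Replacing $(x,x')$ by $(z,z')$ changes each centered statistic by some $Z_e$ with

$$|e_{ab}|\le C\big(|x_a-z_a|+|x'_b-z'_b|\big).$$

Hoeffding's variance formula [19] gives

$$\mathbb E_\pi Z_e^2\le\frac{\sum_{a,b}e_{ab}^2}{d(d-1)}\le C\big(\mathsf W_1(\nu_x,\nu_z)+\mathsf W_1(\nu_{x'},\nu_{z'})\big).$$

The right side has mean $O(d^{-1/2})$.

The new statistics have the same joint law as those of unsorted samples $z,z'$ with $\pi$ the identity. They do not change if $g$ is replaced by its doubly centered version $g^\circ$ under $\nu$. They thus equal

$$d^{-1/2}\sum_aX_{aa}-d^{-3/2}\sum_{a,b}X_{ab},\qquad X_{ab}=\big(g^\circ(z_a,z'_b),\,u(z_a)u(z'_b)\big).$$

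The $X_{ab}$ are bounded, centered and mutually uncorrelated, so the second term has $L^2$ norm $O(d^{-1/2})$.

For the first term we use Zhai's theorem [20]. It states that a normalized sum of $d$ bounded, centered, i.i.d. vectors in fixed dimension is within $\mathsf W_2$ distance $O(\log d/\sqrt d)$ of the Gaussian with the same covariance. The two coordinates of $X_{aa}$ have covariance $\kappa$. ∎

### A.3 Proof of Proposition 1

Translate $f$ so that $\mathbb E_\mu f=0$. Then $\mathbb E_\mu n=V/2$.

**Step 1: the semidefinite inequality.** The measure $\mu$ and the functions $G,U$ are invariant when the coordinates of all items are permuted together. Also, $U(x,\cdot)$ has $\mu$-mean zero for every $x$. Hence

$$\mathbb E_\mu[\overline DU]=\mathbb E_\mu[DU]=-\frac2{\sqrt d}\sum_a\big\|\mathbb E_\mu\big[f(x)(u(x_a)-\bar u(x))\big]\big\|^2\le0.\tag{4}$$

In Steps 2–5 we fix a head $x\in\mathcal T$ and regard $\overline D,G,U$ as functions of $x'\sim\mu$. With $x''$ an independent copy of $x'$, put

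$$w=\mathbb E\big[(\overline D(x'')-\overline D(x'))_+;\ G(x')>G(x'')\big],\qquad H=\sqrt{2n(x)V/N}.$$

By Jensen's inequality and invariance, the averages over $x\sim\mu$ satisfy $\mathbb Ew\le W$ and $\mathbb EH\le V/\sqrt N$.

**Step 2: binning the true distance.** Take $(Z_1,Z_2)$ from Lemma 4, independent of $G_0$. Since $\kappa>0$, the variable $Z_1$ is nondegenerate. Let $\omega$ be the density of $G^*=G_0+Z_1$. It is a mixture of Gaussian densities with a fixed variance and bounded means. Therefore

$$\mathbb E[Z_2;G^*\ge s]=\kappa\,\omega(s),\qquad|\omega'(s)|\le C(1+|s|)\,\omega(s),\qquad\omega(s)\ge ce^{-Cs^2}.$$

Moreover, $\Pr(G^*\ge s)\le C\omega(s)$ for $s\ge0$, and $\Pr(G^*<s)\le C\omega(s)$ for $s\le0$.

Under the coupling of Lemma 4, the events $\{G\ge s\}$ and $\{G^*\ge s\}$ differ with probability $O(d^{-1/6})$. Indeed, if they differ, then $|G-G^*|>d^{-1/6}$ or $|G^*-s|\le d^{-1/6}$. By the Cauchy–Schwarz inequality,

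$$\mathbb E[U;G\ge s]=\kappa\,\omega(s)+O(d^{-1/12}).$$

Let $K\ge1$ be a constant to be chosen, and set

$$\tau=K\sqrt r,\quad J=\lceil K\tau^2\rceil,\quad\eta=\tau/J,\quad s_l=l\eta,\quad\omega_l=\omega(s_l)\qquad(|l|\le J).$$

The inner bins are $I_l=\{s_l\le G<s_{l+1}\}$ for $-J\le l<J$. The outer bins are $I_{-J-1}=\{G<-\tau\}$ and $I_J=\{G\ge\tau\}$, with union $I_{\rm out}$.

Below, $C$ and $c$ do not depend on $K$, while $O(r)$ may. After fixing $K$, we take the constant in the hypothesis $r\le c\log d$ small enough that $d^{-1/12}$ is negligible against every quantity $e^{-O(r)}$ that occurs. The Gaussian estimates then give:

1. Every bin has probability at least $e^{-O(r)}$, and inner bins satisfy $\Pr(I_l)\le C\eta\min(\omega_l,\omega_{l+1})$.
2. $\frac\kappa2\omega_l\le\mathbb E[U;G\ge s_l]\le2\kappa\omega_l$.
3. $\Pr(G\ge s_l)\le C\omega_l$ for $l>0$, and $\Pr(G<s_l)\le C\omega_l$ for $l\le0$.

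**Step 3: approximation by a step function.** Put

$$m_l=\mathbb E[\overline D\mid I_l],\qquad\delta_l=m_l-m_{l-1},\qquad S=\sum_{|l|\le J}\omega_l|\delta_l|,\qquad p=\overline D-m_0.$$

The conditional mean of $p$ given the bin is

$$\tilde p=\sum_{l>0}\delta_l\mathbf 1_{G\ge s_l}-\sum_{l\le0}\delta_l\mathbf 1_{G<s_l}.$$

Compare adjacent bins in the definition of $w$. By Jensen's inequality and item 1, each of

$$(-\delta_l)_+,\qquad\mathbb E[(m_{l-1}-\overline D)_+;I_l],\qquad\mathbb E[(\overline D-m_{l+1})_+;I_l]$$

is at most $e^{O(r)}w$. Since $\mathbb EU=0$, items 2 and 3 give

$$\mathbb E[\tilde pU]=\sum_l\delta_l\,\mathbb E[U;G\ge s_l]\ge\frac\kappa2S-e^{O(r)}w,\qquad\mathbb E|\tilde p|\le CS.\tag{5}$$

On an inner bin $I_l$,

$$|p-\tilde p|\le|\delta_l|+|\delta_{l+1}|+(m_{l-1}-\overline D)_+ +(\overline D-m_{l+1})_+.$$

Summing over all bins and using item 1 yields

$$\mathbb E|p-\tilde p|\le C\eta S+e^{O(r)}w+2\,\mathbb E[|p|;I_{\rm out}].\tag{6}$$

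**Step 4: the tails.** Let $Y=(|U|-C_1\tau)_+$, where $C_1\ge1$ is a large constant independent of $K$. Lemma 4 and the lower bound on $\omega$ give $\mathbb EY\le e^{-\tau^2}\min_l\omega_l$. Since $\|\tilde p\|_\infty\le S/\min_l\omega_l$,

$$\mathbb E[|\tilde p|Y]\le e^{-\tau^2}S.\tag{7}$$

With $c'$ the exponent constant from Lemma 3, we have pointwise

$$\mathbf 1_{I_{\rm out}}+Y\le Ce^{-c\tau^2}\big(e^{c'(G-G_0)^2}+e^{c'U^2}\big).$$

For each $x'$, split the function $\pi\mapsto p(x'^\pi)$ into its low and high parts. For the low part, use Lemma 3 and the bound $\mathbb E_\pi|p^{\rm lo}|\le\mathbb E_\pi|p|+\|p^{\rm hi}\|_2$. For the high part, use the Cauchy–Schwarz inequality and $\mathbb E_\pi U^2\le C$. By Lemma 2, the average of $\|p^{\rm hi}\|_2$ over $x'$ is at most $H$. Hence

$$\mathbb E\big[|p|(\mathbf 1_{I_{\rm out}}+Y)\big]\le\vartheta\,\mathbb E|p|+(C+\vartheta)H,\qquad\vartheta=C^re^{-c\tau^2}.\tag{8}$$

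**Step 5: combining the estimates.** Let $Q=\mathbb E[|p-\tilde p|(1+|U|)]$. By (5), $\mathbb E|p|\le CS+Q$. Also $1+|U|\le C\tau+Y$ and $\tau\eta\le1/K$. Thus (6)–(8) imply

$$Q\le\big(C/K+e^{-\tau^2}\big)S+C\tau\vartheta\,(S+Q)+e^{O(r)}(w+H).$$

As $K\to\infty$, we have $\tau\vartheta\to0$ uniformly in $r\ge1$. Fix $K$ so large that

$$Q\le\frac\kappa4S+e^{O(r)}(w+H).$$

By (5),

$$\mathbb E[\overline DU]=\mathbb E[pU]\ge\mathbb E[\tilde pU]-Q\ge\frac\kappa4S-e^{O(r)}(w+H).$$

Consequently, with a constant $C$ that is the same for all heads,

$$\mathbb E|p|\le C\,\mathbb E[\overline DU]+e^{O(r)}(w+H).$$

Average over the head and apply (4). For the margins $\overline\Delta_t$ of $\overline D$, we obtain

$$\mathbb E_\mu|\overline\Delta_t|\le2\,\mathbb E_x\mathbb E|p|\le e^{O(r)}\big(W+V/\sqrt N\big).\tag{9}$$

**Step 6: undoing the symmetrization.** Let $y_t^\circ$ equal $y_t$ off ties and $0$ on ties. It is invariant under coordinate permutations, so

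$$\mathbb E_\mu[|\Delta_t|;y_t^\circ\ne0]\le\mathbb E_\mu[y_t^\circ\Delta_t]+2W=\mathbb E_\mu[y_t^\circ\overline\Delta_t]+2W\le\mathbb E_\mu|\overline\Delta_t|+2W.$$

By Step 2, every atom of $G(x_h,\cdot)$ has mass $O(d^{-1/6})$. A fresh item from $\mu$ therefore ties with neither $x_i$ nor $x_j$ with probability at least $1/2$. The triangle inequality through this item gives

$$A\le4\,\mathbb E_\mu[|\Delta_t|;y_t^\circ\ne0].$$

Finally, $N\ge(d/(4r))^{r+1}$, so $e^{O(r)}/\sqrt N\le d^{-r/4}$ for large $d$. Combining these bounds with (9) proves the proposition. ∎

### A.4 Proof of Theorem 1

Let $f=L\phi$. Three independent items all lie in $\mathcal T$ with probability at least $1/8$, so $\mathbb E_\mu(1-y_t\Delta_t)_+\le16\varepsilon$. Hence $W\le16\varepsilon$ and $A\ge1-16\varepsilon\ge1/2$.

Take $r=\lfloor c'\log(1/\varepsilon)\rfloor$ with $c'$ small. For small $\varepsilon_0$, this $r$ is allowed in Proposition 1, and $e^{Cr}W\le A/2$. Therefore

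$$V\ge\tfrac12d^{\,r/4}A.$$

The norm bound follows from $V\le4B^2\|L^\dagger L\|_{S_\infty}$. The rank bound follows from Lemma 1, which gives $V\le(\operatorname{rank}(L)+2)^2A$. The last assertion holds because $\operatorname{rank}(\widehat L_0)\le3|\mathcal S|$. ∎

### A.5 Proof of Theorem 2

**Two preliminary facts.** The variable $g(s,s')-g(s,s'')$ has positive variance, since $g$ is continuous, vanishes on the diagonal, and is not identically zero on the support. By the Berry–Esseen theorem, with $\beta=C/\varepsilon$,

$$\mathbb E\,\ell\big(\beta|G(x_h,x_i)-G(x_h,x_j)|\big)\le C'(\beta^{-1}+d^{-1/2})\le\varepsilon/4.\tag{10}$$

Next, $\mathcal H$ is the tensor product of $d$ copies of the RKHS of $e^{-|s-s'|/d}$ on $[0,1]$. The squared norm in that space is

$$w(0)^2+\frac d2\int_0^1\big(w'+w/d\big)^2.$$

The constant function $1$ has squared norm $1+1/(2d)$. Therefore, for $I\subseteq[d]$,

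$$\Big\|\prod_{a\in I}w_a(x_a)\Big\|_{\mathcal H}\le2\prod_{a\in I}\sqrt{2d}\,\big(\|w_a\|_\infty+\operatorname{Lip}w_a\big).\tag{11}$$

Set $\tau=C_1\sqrt{\log(1/\varepsilon)}$ and $r=\lceil C_2\tau^2\rceil$, with $C_1,C_2$ large. Call a map **simple** if it has $d^{O(r)}$ coordinates, each a sum of $d^{O(r)}$ terms of the following form: a coefficient of size at most $d^{O(r)}$, times $O(r)$ univariate factors whose suprema and Lipschitz constants are at most $d^{O(1)}$.

By (11) and the reproducing property, a simple map equals $L\phi$ for an operator with

$$\operatorname{rank}(L)\le d^{O(r)},\qquad\|L^\dagger L\|_{S_1}\le d^{O(r)}.$$

It suffices to construct a simple map with risk at most $\varepsilon/2$.

**Decomposing $g$.** The even 2-periodic extension of $\psi$ is Lipschitz, so its cosine coefficients satisfy $\sum j^2c_j^2<\infty$. They are therefore absolutely summable, and truncation at frequency $d^4$ has uniform error $O(d^{-2})$.

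Expand each $\cos(\pi j(s-s'))$ into products, and center the factors under $\nu$. This gives

$$g(s,s')=\alpha(s)+\alpha(s')+g_+(s,s')-g_-(s,s')+O(d^{-2}).$$

Here $\alpha$ and $g_\pm$ are bounded by $C$, and each $g_\pm$ is a sum of $O(d^4)$ terms $w(s)w(s')$ with $\mathbb E_\nu w=0$. All univariate functions involved have Lipschitz constant at most $d^{O(1)}$. The term $g_+$ has the wrong sign for a squared Hilbert distance.

**Cancelling $g_+$.** Choose two points of the support at which $g>0$, and approximate the difference of their point masses. This gives a Lipschitz $v$ with

$$\mathbb Ev=0,\qquad\mathbb Ev^2=1,\qquad\mathbb E\,g(s,s')v(s)v(s')<0.$$

For a small constant $\eta>0$, the kernel $P(s,s')=v(s)v(s')+\eta g_+(s,s')$ satisfies $\mathbb E[gP]\le-c$. For large $d$,

$$\Lambda(x,x')=\prod_a\big(1+\tau d^{-1/2}P(x_a,x'_a)\big)$$

is a probability density that preserves both marginals.

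Let $\Lambda_r$ consist of the terms in its expansion with at most $r$ factors $P$. The terms are orthogonal, so for large $C_2$,

$$\mathbb E(\Lambda-\Lambda_r)^2\le\sum_{j>r}\frac{(C\tau^2)^j}{j!}\le e^{-\tau^2}.$$

Consider the kernel

$$\frac{\Lambda_r(x,x')}{\eta\tau}+d^{-1/2}\sum_a(g_--g_+)(x_a,x'_a).$$

The linear terms of $\Lambda_r$ cancel the terms $-g_+$. Every remaining term is a positive multiple of some $w(x)w(x')$, where $w$ is a product of at most $r$ univariate factors. Hence this kernel equals $2\langle F(x),F(x')\rangle$ for a simple map $F$.

**Correcting the squared norms.** Put

$$E(x)=d^{-1/2}\sum_a\alpha(x_a)-\|F(x)\|^2,\qquad\Theta=d\,(1+\|E\|_\infty)^2,\qquad b=\sqrt\Theta+\frac E{2\sqrt\Theta}.$$

Then $b$ is simple, $\Theta\le d^{O(r)}$, and $b^2=\Theta+E+O(1/d)\le2\Theta$.

Let $z(x)=d^{-1/2}(v(x_a))_{a\le d}$, $\zeta=\|z\|^2-1$, and $n=C_3r$ for a large integer $C_3$. Let $T$ be the Taylor polynomial of degree $n$ of $(1+\zeta)^{-n/2}$ at $0$. The map

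$$\chi=T(\zeta)\,z^{\otimes n}$$

is simple.

The polynomial $\|\chi\|^2-1=(1+\zeta)^nT(\zeta)^2-1$ is divisible by $\zeta^n$. It has degree at most $3n$ and coefficients bounded by $C^n$. Since $\zeta$ is bounded,

$$\big|\|\chi\|^2-1\big|\le C^n|\zeta|^n,\qquad|\langle\chi(x),\chi(x')\rangle|\le C^n|\langle z(x),z(x')\rangle|^n.$$

Both $\zeta$ and $\langle z(x),z(x')\rangle$ are averages of $d$ bounded, centered, independent variables. Both right sides therefore have mean at most $(Cn/d)^{n/2}\le d^{-n/4}$. For large $C_3$, this is at most $1/(d\Theta)$.

The simple map $f=\sqrt\beta\,(F,b\chi)$ thus satisfies

$$D/\beta=\text{const}+G-\frac\Lambda{\eta\tau}+\xi,\qquad\mathbb E|\xi|\le C\big(d^{-1}+e^{-\tau^2/2}\big).$$

**Bounding the risk.** Since $\Lambda\ge0$, it reduces the margin only through the item that is labeled as farther. We therefore need to bound

$$\mathbb E\big[\Lambda(x_h,x_i);\ \rho(x_h,x_i)\ge\rho(x_h,x_j)\big].$$

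Under the density $\Lambda(x_h,x_i)$, the difference $\rho(x_h,x_i)-\rho(x_h,x_j)$ is a sum of $d$ bounded independent terms, each with mean at most $-c\tau/\sqrt d$. By Hoeffding's inequality, the displayed quantity is at most $e^{-c\tau^2}$. The same holds with $i$ and $j$ exchanged.

The loss is nonincreasing and 1-Lipschitz, so (10) gives

$$R\le\varepsilon/4+C\beta\big(e^{-c\tau^2}+d^{-1}\big).$$

For large $C_1$, both terms in parentheses are at most $\varepsilon^3$. Hence $R\le\varepsilon/2$. The sample size follows from (1) with $B=1$. ∎

### A.6 Proof of Theorem 3

Let $n=d^2$, and let $w_0,\dots,w_n$ be the hat functions on the grid $\{l/n\}$, so that $\sum_lw_l=1$. Let $s_l$ be a point of $\operatorname{supp}\nu$ nearest to $l/n$. If $s\in\operatorname{supp}\nu$ and $w_l(s)\ne0$, then $|s-s_l|\le2/n$. Define

$$w_{a,l}(x)=w_l(x_a)-\frac1{n+1},\qquad M=-\frac\beta{2\sqrt d}\sum_a\sum_{l,l'}g(s_l,s_{l'})\,w_{a,l}\otimes w_{a,l'},$$

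with $\beta$ as in (10). By (11), $\|M\|_{S_1}\le d^{\,C}$.

The reproducing property and $g(s,s)=0$ give, almost surely,

$$D(x,x')=\frac\beta{\sqrt d}\big(\rho(x,x')+O(d/n)\big).$$

By (10), this operator has risk at most $\varepsilon/2$. The claim for (P′) follows from (1).

For every $F\in\mathcal H$ and every $a$, the numbers $\langle w_{a,l},F\rangle$ sum to zero over $l$. If $g$ has negative type, it follows that $M\succeq0$, and the same argument applies to (P). ∎

### A.7 Proof of Theorem 4

In both parts, $f=L\phi$ takes values in a space of dimension at most $d^{2r}$. Proposition 1 with parameter $20r$, together with Lemma 1, gives $A\le e^{Cr}W$. By the Cauchy–Schwarz inequality,

$$\mathbb E[|\Delta|;\mathcal T^3]\le A\le8e^{Cr}\sqrt{\operatorname{err}}\,\|\Delta\|_2.\tag{12}$$

The expectation and the norm here refer to the uniform distribution.

The Carbery–Wright inequality [21] states that a nonzero polynomial $P$ of degree at most $j$ satisfies $\Pr(|P|\le s\|P\|_2)\le Cjs^{1/j}$ under the uniform measure on a convex body. Since $\Pr(\mathcal T^3)\ge1/8$, it implies

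$$\mathbb E[|P|;\mathcal T^3]\ge(Cj)^{-j}\|P\|_2.\tag{13}$$

**Part (a).** If $\Delta=0$, then $\operatorname{err}=1$. Otherwise apply (13) to $P=\Delta$, which has degree at most $2r$, and use (12).

**Part (b).** Translate the cube to $[-\frac12,\frac12]^d$. Let $z_1,\dots,z_n$ be the observed items, so that $n\le d^r$. Since $L=L\mathcal P$, there are vectors $c_b$ with

$$f=\sum_bc_bk_b,\qquad k_b(x)=\frac{k(x,z_b)}{\mathbb E_xk(x,z_b)}.$$

If $f=0$, then $\operatorname{err}=1$. Otherwise rescale so that $\sum_b\|c_b\|^2=1$.

We first bound $\|\Delta\|_2$ from below. Take $j=6r$ disjoint blocks of $m=\lfloor d/j\rfloor$ coordinates. Consider the monomials $\prod_{a\in I}\sqrt{12}\,x_a$, where $I$ contains one coordinate from each block. They are centered and orthonormal. The coefficient of $k_b$ on such a monomial is $\prod_{a\in I}h(z_{b,a})$, where

$$h(z)=\sqrt{12}\,\frac{\mathbb E_s\big[s\,e^{-(s-z)^2/(2\sigma^2)}\big]}{\mathbb E_s\big[e^{-(s-z)^2/(2\sigma^2)}\big]}.$$

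The function $h$ is odd. Also, $\sigma^2h'$ is $\sqrt{12}$ times the variance of the tilted distribution of $s$, so it lies between two positive constants.

By Hoeffding's inequality and a union bound, the following hold in every block with probability at least $1-1/d$:

$$\sum_ah(z_{b,a})^2\ge\frac{cm}{\sigma^4},\qquad\Big|\sum_ah(z_{b,a})h(z_{b',a})\Big|\le\frac{m^{3/4}}{\sigma^4}\quad(b\ne b').$$

This event does not depend on $L$. Each entry of the Gram matrix of the coefficient vectors is a product of such sums over the blocks. By diagonal dominance, its least eigenvalue is at least

$$\sigma^{-4j}\big((cm)^j-nm^{3j/4}\big)\ge\sigma^{-4j}.$$

Bessel's inequality gives $\mathbb ED\ge2\sigma^{-4j}$. Since $\sigma^2\ge d/10$, Lemma 1 yields

$$\|\Delta\|_2\ge\sigma^{-Cr}.\tag{14}$$

We next approximate $\Delta$ by a polynomial. We have $k_b=e^{\xi_b}/\mathbb Ee^{\xi_b}$, where

$$\xi_b(x)=\sigma^{-2}\Big(\langle x,z_b\rangle-\tfrac12\big(\|x\|^2-d/12\big)\Big).$$

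This quadratic polynomial is bounded by $C$. It is a sum of independent centered terms, and $\|\xi_b\|_{L^p}\le C\sqrt p/\sigma$ for $p\ge1$.

Replacing $e^{\xi_b}$ by its first $J$ Taylor terms therefore has $L^4$ error at most $(C/\sigma)^J$. The resulting embedding has a polynomial margin $P$ of degree at most $4J$. By (14),

$$\|\Delta-P\|_2\le Cn(C/\sigma)^J\le\sigma^{Cr}(C/\sigma)^J\|\Delta\|_2.$$

Take $J$ to be a large constant multiple of $r$. Since $J=O(\log d)$ and $\sigma^2\ge d/10$, this relative error is negligible against $(CJ)^{-4J}$. Applying (13) to $P$ now gives

$$\mathbb E[|\Delta|;\mathcal T^3]\ge(Cr)^{-Cr}\|\Delta\|_2.$$

Together with (12), this completes the proof. ∎

## B Discussion

**The lower bound holds in the realizable case.** Tatli et al. assume that some kernelized metric is consistent with the answers. Take $\nu$ uniform on $\{0,\frac12,1\}$ with $\ell_4$ answers, and break ties by a fixed order on unordered pairs of items. A small perturbation of a regular simplex realizes any order on the distances between distinct items [7]. On a finite set, every embedding equals $L\phi$ for some $L$ when the kernel is strictly positive definite. Hence a Gaussian or Laplacian kernelized metric answers every triplet with $x_i\ne x_j$ correctly, and Theorem 1 still applies.

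**Theorem 1 does not extend to misclassification for arbitrary embeddings.** Let $\nu$ be uniform and $\psi(s)=s^4$. Expanding the fourth powers gives

$$\rho(x,x')=\alpha(x)+\alpha(x')+2\langle F_+(x),F_+(x')\rangle-2\langle F_-(x),F_-(x')\rangle,$$

where $\alpha$ is bounded and $F_\pm$ are bounded maps of dimension $O(d)$.

Partition the cube into $n\ge2$ cells of equal volume. Let $v_1,\dots,v_n$ have pairwise inner products $-1$, and let $e_1,\dots,e_n$ be orthonormal. On cell $l$, put

$$f(x)=\big(F_-(x),\ v_l\otimes F_+(x),\ b(x)e_l\big),$$

where $b$ is chosen to make $\|f\|^2-\alpha$ a large constant.

For items in different cells, $D$ equals $\rho$ plus a constant. Thus $\operatorname{err}\le2/n$ in dimension $O(nd)$. By Theorem 1, the few errors of this embedding are large enough to keep its convex risk away from zero when $n$ is polynomial in $d$. The rank lower bound for all kernels therefore comes from the combination of a convex loss and a positive semidefinite operator, which are the two ingredients of (P).
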